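# Graph Neural Networks: Optimal Rates for Estimating Network Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax rate for estimating network heterogeneity in the message-passing model of Wang, Gu and Otsu (2024). If the $n$ nodes can be divided into $J$ sets of independent observations, the optimal squared error has order $(J/n)^{2\beta/(2\beta+D)}$, where $\beta$ is the smoothness and $D$ is an explicit effective dimension. A penalized graph neural network attains this rate with any smooth non-polynomial activation, without logarithmic factors or restrictions on degrees. The exponent exceeds that of Wang, Gu and Otsu in every case, and their unpenalized estimator cannot attain it in general. If outcomes are independent given the network and covariates, and $2\beta>D$, the optimal rate becomes $n^{-2\beta/(2\beta+D)}+J/n$. These results weaken the conditions needed for semiparametric causal inference.

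**Keywords:** Graph neural networks, minimax rates, network dependence, causal inference.

**JEL Classification:** C13, C14, C45

## 1 Introduction

Economic decisions are seldom made in isolation. Whether a household takes a loan may depend on its own means, on the means of the friends who could lend to it, and on the means of their friends. Empirical work on such decisions needs an estimator that learns this dependence from the observed network. It also needs to know how much data the task requires.

Wang, Gu and Otsu (2024), henceforth WGO, call this variation network heterogeneity. They model it by $L$ rounds of neighborhood averaging, each followed by an unknown map of smoothness $\beta$. They estimate it with a graph neural network (GNN), extending the analysis of Farrell, Liang and Misra (2021). Their Theorem 3 bounds the squared $L_2$ error, with probability at least $1-e^{-\rho}$, by a constant times

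$$
\Big(\frac{c^{k'}}{n}\sum_{j=1}^J(1+\log|\mathcal C_j|)\Big)^{\frac{\beta}{\beta+kd_*}}+\frac{J\log J+J\rho}{n}. \tag{1.1}
$$

Here $\mathcal C_1,\dots,\mathcal C_J$ partition the sample into sets of independent observations, $c$ bounds the degrees, and $d_*$ is the largest dimension of a covariate vector or latent embedding. The exponents $k\in\{2,4,6\}$ and $k'\in\{L,2L-1\}$ depend on the depth and the activation.

To our knowledge, (1.1) has remained the best bound for this model. The closest later result is due to Chen, Donnat, Klopp and Schmidt-Hieber (2026). For a linear graph filter followed by one nonlinear readout, they obtain classical nonparametric rates, up to logarithms and a factor quadratic in the size of the receptive field. Causal studies that use GNNs, such as Leung and Loupos (2022) and Wu and Xiao (2026), assume their first-stage rates. For independent data without a network, the benchmark is Stone (1982). Horowitz and Mammen (2007) and Schmidt-Hieber (2020) treat compositions of smooth functions, and Nagler and Langer (2026) add low intrinsic dimension.

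Our main result replaces (1.1), for a penalized GNN and under weaker assumptions, by

$$
\Big(\frac Jn\Big)^{\frac{2\beta}{2\beta+D}}+\frac{J\rho}{n},\qquad D\le 2d_* .
$$

The degree factor and the logarithms disappear, and $kd_*$ falls to at most $d_*$. A matching lower bound holds for every depth, all latent dimensions and every degree bound, in directed and undirected networks, once $J$ exceeds a constant. We then show that dependence among neighborhoods is much less costly than dependence among residuals.

The estimator uses the architecture of WGO, with low-rank weights and a roughness penalty. Some modification is necessary: we prove that their estimator can be polynomially slower than the optimal rate. As in WGO, the guarantees concern a global minimizer, up to a small tolerance, and we make no claim about computing it.

Several tools are borrowed. Horowitz and Mammen (2007) use roughness penalties for compositional models. Our approximation, entropy and concentration arguments build on Mhaskar (1996), Kolmogorov and Tikhomirov (1961) and Janson (2004). Cuts have been used to bound the expressive power of GNNs (Loukas, 2020; Razin, Verbin and Cohen, 2023) and to find the capacity of linear networks (Avestimehr, Diggavi and Tse, 2011). The additional work here is to control all networks at once, whatever their degrees, and to prove sharpness when every node uses the same maps and the aggregation weights are fixed.

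Section 2 defines the model and estimator. Section 3 states the rates, Section 4 applies them to treatment effects, and Section 5 concludes. The appendix contains the proofs.

We write $[n]=\{1,\dots,n\}$, and $\vee$ and $\wedge$ for maximum and minimum. Distances between vectors are measured in the maximum norm. For a function $g$ on a cube, $\|g\|_{(m)}=\sum_{|\mathbf k|\le m}\operatorname{ess\,sup}|\partial^{\mathbf k}g|$ is its $W^{m,\infty}$ norm; for vector-valued $g$ we take the largest component norm. The constant $C$ may change between lines. It may depend on the fixed constants of the model, loss and penalty, but not on $n$, $J$, $c$, $\rho$ or the widths. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

## 2 Graph neural networks

### 2.1 Network heterogeneity

Node $i\in[n]$ has an outcome $y_i$, covariates $x_i\in[-1,1]^d$ and a set of neighbors $\mathcal N(i)$. Fix an integer $c\ge1$, and fix either the directed or the undirected setting. A network is *admissible* if $|\mathcal N(i)|\le c$ for all $i$ and, in the undirected setting, the neighbor relation is symmetric. The choice $c=n$ leaves degrees unrestricted.

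Let $d_0=d$, let $d_1,\dots,d_{L-1}$ be the latent dimensions, and put $d_L=1$ and $d_*=\max_l d_l$. A *model* $f$ consists of maps $f^{(l)}:[-1,1]^{2d_{l-1}}\to\mathbb R^{d_l}$, $l\in[L]$, which take values in $[-1,1]^{d_l}$ for $l<L$. It generates

$$
h_i^{(0)}=x_i,\qquad u_i^{(l)}=\big(h_i^{(l-1)},\bar h_i^{(l-1)}\big),\qquad h_i^{(l)}=f^{(l)}(u_i^{(l)}). \tag{2.1}
$$

A bar denotes the average over $\mathcal N(i)$, with empty averages equal to zero.

Let $\xi_i$ be the $L$-hop neighborhood of $i$, recorded as the unordered tree of walks from $i$ with the covariates at their endpoints. Then $h_i^{(L)}$ is a function $z_f(\xi_i)$. The network heterogeneity is $z_*=z_{f_*}$ for an unknown model $f_*$.

With $w_i=(y_i,\xi_i)$, put $\mathbb P_n\phi=n^{-1}\sum_i\phi(w_i)$ and $\bar P\phi=n^{-1}\sum_i\mathbb E\phi(w_i)$. The population and empirical norms are given by $\|z\|^2=\bar Pz^2$ and $\|z\|_n^2=\mathbb P_nz^2$. The norm $\|z\|_\infty$ is the supremum over all neighborhoods in admissible networks.

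### 2.2 Effective dimension

The input $u_i^{(l)}$ has $2d_{l-1}$ coordinates, but they need not vary freely. We count the free ones on the largest possible neighborhood.

Let $\mathcal T_c$ be the following tree, with root $o$ and depth at most $L$. In the directed setting, each vertex of depth less than $L$ has $c$ children, which are its neighbors. In the undirected setting, each such vertex has degree $c$, and neighbors are adjacent vertices.

**Definition 1.** [Effective dimension] For $l\in[L]$, form a directed graph with vertices $H(v,t)$ and $A(v,t)$, both of weight $d_t$, for $v\in\mathcal T_c$ and $0\le t<l$. They represent $h_v^{(t)}$ and $\bar h_v^{(t)}$. The arcs are

$$
H(v',t)\to A(v,t)\ \text{ for }v'\in\mathcal N(v),\qquad H(v,t)\to H(v,t+1),\qquad A(v,t)\to H(v,t+1).
$$

The sources are the $H(v,0)$, and the sinks are $H(o,l-1)$ and $A(o,l-1)$. A *cut* is a set of vertices, possibly including sources and sinks, that meets every path from a source to a sink. Let $D_l$ be the least total weight of a cut, and let $D=\max_lD_l$.

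We always have $2d=D_1\le D\le2d_*$. As soon as $c\ge2d_*$, Lemma 9 gives a formula that does not involve $c$:

$$
D=\max_{1\le l\le L}\ \min_{0\le j<l}\Big(d_j+\sum_{t=j}^{l-1}d_t\Big). \tag{2.2}
$$

For $L=2$, this is $2d\vee\min\{2d_1,\,2d+d_1\}$. A node's own embedding has at most $2d$ degrees of freedom, whereas the average of its neighbors' embeddings can have $d_1$. Very small degrees reduce $D$ further. In the directed setting with $L=2$, cutting $H(o,0)$ and all $H(v,0),A(v,0)$ with $v\in\mathcal N(o)$ shows that $D\le(2c+1)d$.

### 2.3 GNN estimator

The networks of WGO have widths $r_1,\dots,r_L$. Starting from $h_i^{(0)}=x_i$, they compute

$$
h_i^{(l)}=\sigma\big(\mathbf A^{(l)}h_i^{(l-1)}+\mathbf A_{\mathcal N}^{(l)}\bar h_i^{(l-1)}+\mathbf b^{(l)}\big)\in\mathbb R^{r_l},\qquad z=\mathbf a\cdot h_i^{(L)}+b. \tag{2.3}
$$

Their estimator minimizes an empirical loss $\mathbb P_n\ell(y,z)$ subject to $\|z\|_\infty\le\bar z$, with all widths of the same order.

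We use the models $g$ whose layers are shallow networks,

$$
g^{(l)}(h,\bar h)=\mathbf B^{(l)}\sigma\big(\mathbf C^{(l)}h+\mathbf C_{\mathcal N}^{(l)}\bar h+\mathbf b^{(l)}\big),\qquad \mathbf B^{(l)}\in\mathbb R^{d_l\times r_l},
$$

and which satisfy $|g^{(L)}|\le\bar z$. Let $\Theta$ be their parameter set, and write $z_\theta=z_g$. Each $z_\theta$ has the form (2.3). To see this, put $\mathbf B^{(0)}=\mathbf I$ and take $\mathbf A^{(l)}=\mathbf C^{(l)}\mathbf B^{(l-1)}$, $\mathbf A_{\mathcal N}^{(l)}=\mathbf C_{\mathcal N}^{(l)}\mathbf B^{(l-1)}$, $\mathbf a^\top=\mathbf B^{(L)}$ and $b=0$.

Given an effective sample size $N\ge1$, set

$$
\lambda=N^{-\frac{2\beta}{2\beta+D}},\qquad K=\big\lceil N^{\frac1{2\beta+D}}\big\rceil,\qquad \nu=\beta\vee(\lfloor D/2\rfloor+1),\qquad a=(2L+1)D.
$$

Choose any widths $r_l\ge(2K)^{2d_{l-1}}$. The roughness of $\theta$ is

$$
\Lambda(\theta)=1\vee\max_{l\in[L]}\Big(\|g^{(l)}\|_{(\beta)}\vee K^{\beta-\nu}\|g^{(l)}\|_{(\nu)}\Big).
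$$

Fix $\kappa>0$. The estimator is $\hat z=z_{\hat\theta}$, where $\hat\theta$ is any measurable choice that comes within $1/N$ of

$$
\inf_{\theta\in\Theta}\Big\{\mathbb P_n\ell(y,z_\theta)+\kappa\lambda\Lambda(\theta)^{a+1}\Big\}. \tag{2.4}
$$

There is no upper limit on the widths or on the size of the weights.

## 3 Theoretical property

### 3.1 Assumption I

1. The model $f_*$ satisfies $\|f_*^{(l)}\|_{(\beta)}\le\eta$ for all $l$, and $|f_*^{(L)}|\le M\le\bar z$. The integer $\beta\ge1$, the depth, the dimensions and the positive constants $\eta,M,\bar z$ are fixed.
2. The activation $\sigma$ belongs to $C^\infty(\mathbb R)$ and is not a polynomial.
3. The loss $\ell(y,\cdot)$ is $c_\ell$-Lipschitz on $[-\bar z,\bar z]$ for every possible $y$. For fixed $c_1,c_2>0$ and all $\theta\in\Theta$,
$$c_1\|z_\theta-z_*\|^2\le\bar P\big[\ell(y,z_\theta)-\ell(y,z_*)\big]\le c_2\|z_\theta-z_*\|^2.$$
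4. The network is almost surely admissible. For some $J\le n$, there is a fixed partition of $[n]$ into at most $J$ sets, within each of which the $w_i$ are mutually independent.

These are the conditions used by WGO, with three removed. We do not need identically distributed observations, a second curvature condition at the best network, or a bound on the operations that compute $\sigma$.

Condition 3 holds for least squares with bounded outcomes if $z_*(\xi_i)=\mathbb E[y_i\mid\xi_i]$. It holds for the logistic loss if $z_*(\xi_i)$ is the conditional log-odds. If the sample consists of independent villages, Condition 4 holds with $J$ equal to the largest village size.

### 3.2 Rate of convergence

The main result is proved in Appendix B.

**Theorem 2.** *Let Assumption I hold and take $N=n/J$. For every $\rho>0$, with probability at least $1-e^{-\rho}$,*

$$
\|\hat z-z_*\|^2\le C\Big\{\Big(\frac Jn\Big)^{\frac{2\beta}{2\beta+D}}+\frac{J\rho}{n}\Big\}.
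$$

*With probability at least $1-2e^{-\rho}$, the same bound also holds for $\|\hat z-z_*\|_n^2$.*

Since $D\le2d_*$ and $k\ge2$, the exponent is always strictly larger than the one in (1.1). Consistency requires only $J=o(n)$.

As an example, take a sigmoid activation and the dimensions of the simulations in WGO, namely $L=2$ and $d=d_1=4$. Ignoring logarithms, the leading term of (1.1) is $(c^3J/n)^{\beta/(\beta+24)}$. Theorem 2 gives $(J/n)^{\beta/(\beta+4)}$.

The same penalty selects the smoothness, the latent dimensions and the depth. WGO leave the choice of depth to later work.

**Corollary 3.** *Fix a finite list of specifications $(L,d_1,\dots,d_{L-1},\beta)$, and define $\xi_i$ using the largest depth. Suppose Conditions 2–4 hold for all of them. Minimize (2.4) jointly over the list and $\theta$, with $N=n/J$. If $\kappa$ exceeds a constant determined by $d$, the list, $\bar z$, $c_1$ and $c_\ell$, then the bounds of Theorem 2 hold with the exponent of any listed specification that satisfies Condition 1.*

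The number $J$ reflects two sources of dependence. Neighborhoods overlap, which can force $J$ to be large, and residuals may be correlated. The next assumption measures the second source separately. We call the network and covariates together the *design*.

**Assumption II.** Almost surely, the conditional law of the sample given the design satisfies Assumption I, with the same $z_*$ and constants, and with a nonrandom $J_0\le J$ in place of $J$.

For instance, $J_0=1$ for least squares or logistic regression when outcomes are independent given the design and $z_*(\xi_i)$ is their conditional mean or log-odds. For $0<t\le1$, define

$$
\Phi(t)=\begin{cases}t&\text{if }D<2\beta,\\ t\log(e/t)&\text{if }D=2\beta,\\ t^{2\beta/D}&\text{if }D>2\beta.\end{cases}
$$

**Theorem 4.** *Let Assumptions I and II hold and take $N=n/J_0$. For every $\rho>0$, with probability at least $1-3e^{-\rho}$,*

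$$
\|\hat z-z_*\|_n^2\le C\Big\{\Big(\frac{J_0}n\Big)^{\frac{2\beta}{2\beta+D}}+\frac{J_0\rho}n\Big\},\qquad
\|\hat z-z_*\|^2\le C\Big\{\Big(\frac{J_0}n\Big)^{\frac{2\beta}{2\beta+D}}+\Phi\Big(\frac Jn\Big)+\frac{J\rho}n\Big\},
$$

*where $C$ does not depend on $J_0$.*

The proof is in Appendix C. Suppose $J_0=1$ and $2\beta>D$. Then the estimator needs no knowledge of $J$, and dependence leaves the rate unchanged as long as $J\lesssim n^{D/(2\beta+D)}$.

### 3.3 Optimality

For the lower bound, take least squares with $|y_i|\le1$ or the logistic loss. Let $\mathcal P$ consist of the laws that satisfy Assumptions I and II, have identically distributed $w_i$, and have $z_*(\xi_i)$ as the conditional mean or log-odds given the design.

**Theorem 5.** *There is a constant $J_*$, depending only on $L$ and $d_*$, such that for all $c\ge1$, $J_*\le J\le n$ and $1\le J_0\le J$,*

$$
\inf_{\tilde z}\sup_{\mathcal P}\mathbb E\|\tilde z-z_*\|_n^2\gtrsim\Big(\frac{J_0}n\Big)^{\frac{2\beta}{2\beta+D}},\qquad
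\inf_{\tilde z}\sup_{\mathcal P}\mathbb E\|\tilde z-z_*\|^2\gtrsim\Big(\frac{J_0}n\Big)^{\frac{2\beta}{2\beta+D}}+\Big(\frac Jn\Big)^{1\wedge\frac{2\beta}D}.
$$

*The infima range over all estimators.*

The proof is in Appendix D. Integrating the tail bounds of Theorem 2 and taking $J_0=J$ in Theorem 5 shows that $(J/n)^{2\beta/(2\beta+D)}$ is the exact minimax order under Assumption I, in both norms. Theorem 4 is also sharp, except for a possible logarithmic gap in its term $\Phi$ when $D=2\beta$.

The next result shows that a better analysis of the original estimator could not have produced Theorem 2. It is proved in Appendix E.

**Theorem 6.** *Consider directed networks, $L=2$, least squares with $|y_i|\le1$, and $\sigma(t)=1/(1+e^{-t})$. Suppose that $N=n/J$ is a sufficiently large integer and $c\wedge J\ge N^{1/(2d_1)}$. Fix $C_0\ge1$ and take any widths with $r_2\le C_0r_1$. Let $\tilde z$ minimize the empirical loss, to within $1/N$, over all networks (2.3) with $\|z\|_\infty\le\bar z$. Then some law satisfying Assumption I, with identically distributed observations, has*

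$$
\mathbb E\|\tilde z-z_*\|^2\gtrsim(N\log^2N)^{-\frac{\beta}{\beta+d_1}}.
$$

If $d_1>2d$, then $D=2d+d_1<2d_1$, and this rate is polynomially slower than the optimal one.

## 4 Semiparametric inference

### 4.1 Setup

Let $t_i\in\{0,1\}$ be a treatment, with bounded potential outcomes $y_i(0),y_i(1)$ and observed outcome $y_i=y_i(t_i)$. Suppose that $(y_i(0),y_i(1),t_i,\xi_i)$ is identically distributed over $i$. For a known policy $s_1(\xi)\in\{0,1\}$, with $s_0=1-s_1$, the target is $\pi=\sum_t\mathbb E[s_t(\xi_i)y_i(t)]$.

We assume unconfoundedness, $\mathbb E[y_i(t)\mid\xi_i,t_i]=\mu_t(\xi_i)$, and write $p_t(\xi_i)=\Pr(t_i=t\mid\xi_i)$. Suppose that the log-odds of $p_1$ satisfies Condition 1 of Assumption I. Suppose the same of $\mu_0$ and $\mu_1$, or of their log-odds for binary outcomes. Let Conditions 2 and 4 hold with $w_i=(y_i,t_i,\xi_i)$.

We estimate these functions by (2.4) with $N=n/J$. For $p_1$ we use the logistic loss. For $\mu_t$ we use the least squares or logistic loss, multiplied by $\mathbb I\{t_i=t\}$. The usual doubly robust score is

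$$
\zeta_i=\sum_{t=0}^1s_t(\xi_i)\Big\{\frac{\mathbb I\{t_i=t\}}{p_t(\xi_i)}\big(y_i-\mu_t(\xi_i)\big)+\mu_t(\xi_i)\Big\}.
$$

Let $\hat\pi$ be its sample mean with the estimates substituted, and let $\Sigma_n=\operatorname{Var}(n^{-1/2}\sum_i\zeta_i)$.

### 4.2 Asymptotic distribution

**Corollary 7.** *In this setup, $\hat\pi=n^{-1}\sum_i\zeta_i+O_p(\lambda)$, where $\lambda=(J/n)^{2\beta/(2\beta+D)}$. If the sample consists of independent clusters of size at most $J$ and $\lambda=o(\sqrt{\Sigma_n/n})$, then*

$$
\sqrt{n/\Sigma_n}\,(\hat\pi-\pi)\xrightarrow{d}\mathrm N(0,1).
$$

The proof is in Appendix F. Suppose that $\Sigma_n\gtrsim1$, $J=O(n^\alpha)$ and $c=O(n^\gamma)$. The sufficient condition given by WGO is $kd_*/\beta<0.999-2\alpha-2\gamma k'$. Ours is $D/(2\beta)<1-2\alpha$. Their conditions for variance estimation imply $\Sigma_n\gtrsim J$, and in that case we need only $2\beta>D$ and $J=o(n)$. We also dispense with their assumption of conditionally uncorrelated residuals.

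## 5 Conclusion

Network heterogeneity can be estimated at the classical nonparametric rate for dimension $D$ and sample size $n/J$, and no faster. Once the degree bound reaches $2d_*$, raising it has no further effect on the rate for a given $J$. When residuals are conditionally independent, overlapping neighborhoods contribute only an additive term. It remains open whether the logarithm in Theorem 4 at $D=2\beta$ can be removed, and whether an efficient training algorithm attains these rates.

# Appendix

## A Definitions and supporting lemmas

**Lemma 8.** [Known results]

*(i) In a directed graph with integer vertex capacities, the largest number of source-to-sink paths that respect the capacities, repetitions allowed, equals the least capacity of a cut.*

*(ii) The edges of a bipartite multigraph of maximum degree at most $m$ can be colored with $m$ colors so that edges sharing an endpoint have different colors.*

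*(iii) For $m\ge W$, any $m$ polynomials of degree at most $\delta$ in $W$ real variables take at most $(8e\delta m/W)^W$ sign vectors in $\{-1,0,1\}^m$.*

Parts (i) and (ii) are the integral max-flow min-cut theorem and König's theorem (Schrijver, 2003). Part (iii) is Warren's bound, in the form of Goldberg and Jerrum (1995).

**Lemma 9.** *Let $\bar D_l=\min_{0\le j<l}(d_j+\sum_{t=j}^{l-1}d_t)$. Then $D_l\le\bar D_l\le2d_{l-1}$, and $D_l=\bar D_l$ if $c\ge2d_*$.*

*Proof.* Each set $\{H(o,j),A(o,j),\dots,A(o,l-1)\}$ is a cut, which gives the inequalities.

Suppose $c\ge2d_*$ and some cut has weight less than $\bar D_l$. It has fewer than $c$ vertices, so there is $v\in\mathcal N(o)$ for which it contains no $H(v,t)$. It must contain some $H(o,j)$; take $j$ as large as possible. For $j\le t<l$, consider the path that runs from $H(v,0)$ to $H(v,t)$, moves to $A(o,t)$, and continues along $H(o,t+1),\dots,H(o,l-1)$ if $t<l-1$. The cut can meet this path only at $A(o,t)$. Its weight is therefore at least $\bar D_l$, a contradiction. ∎

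**Lemma 10.** *Let the layers of a model $f$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$. Let $U_l(f)$ be the set of all values of $u_i^{(l)}$ in admissible networks. Then $U_l(f)$ is covered by the images of at most $C$ maps from $[-1,1]^D$ to $[-1,1]^{2d_{l-1}}$, each $\Lambda^L$-Lipschitz.*

*Proof.* It suffices to find such maps on $[-1,1]^{D_l}$. If $c\ge2d_*$, let $j$ attain $\bar D_l=D_l$. By (2.1), $u_i^{(l)}$ is a $\Lambda^L$-Lipschitz function of $(h_i^{(j)},\bar h_i^{(j)},\dots,\bar h_i^{(l-1)})$. This function is the same for all networks, so one map suffices.

Now let $c<2d_*$. Form the tree $\mathcal T$ of walks of length at most $L$ from $i$, using only non-backtracking walks in the undirected setting. Give each walk the covariates of its endpoint. If a walk has length $m<L$, its neighbors in $\mathcal T$ correspond one-to-one to the neighbors of its endpoint. By induction on $t$, a walk of length $m$ and its endpoint have the same embedding at each level $t\le L-m$. Thus $u_i^{(l)}$ equals $u_o^{(l)}$ computed on $\mathcal T$. This is a rooted subtree of $\mathcal T_c$, and there are at most $C$ such subtrees.

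Fix $\mathcal T$ and a minimum cut $S$. Run (2.1) on $\mathcal T$ with zero at the sources outside $S$, overwriting the value at each vertex of $S$ by an arbitrary point of its cube. Averaging is 1-Lipschitz, so the values at the sinks form a $\Lambda^L$-Lipschitz function of these $D_l$ numbers. If the numbers are the true values at $S$, the result is the true $u_o^{(l)}$, because every path from a source to a sink meets $S$. ∎

**Lemma 11.** *Fix an integer $m\ge1$. Let $\Lambda,R\ge1$ and $0<\epsilon\le1$. The functions $z_f$ with $\|f^{(l)}\|_{(1)}\le\Lambda$ and $\|f^{(l)}\|_{(m)}\le\Lambda R$ for all $l$ can be divided into at most*

$$
\exp\{C\Lambda^a(R/\epsilon)^{D/m}\}
$$

*sets of $\|\cdot\|_\infty$-diameter at most $\epsilon$.*

*Proof.* We first apply the counting argument of Kolmogorov and Tikhomirov (1961) to the image $U$ of one map in Lemma 10. Let $0<\delta\le1$. Traverse a grid of spacing at most $\delta\Lambda^{-L}$ in $[-1,1]^D$, always moving to an adjacent point. The image is a sequence $u_1,u_2,\dots$ of at most $C(\Lambda^L/\delta)^D$ points. Consecutive points are within $\delta$, and every point of $U$ is within $\delta$ of the sequence.

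For a scalar $g$ with $\|g\|_{(m)}\le\Lambda R$, record the integers

$$
\Big\lfloor\frac{\partial^{\mathbf k}g(u_j)}{\Lambda R\,\delta^{m-|\mathbf k|}}\Big\rfloor,\qquad|\mathbf k|<m.
$$

There are at most $(C/\delta)^C$ possible records at $u_1$. By Taylor's theorem, the record at $u_j$ determines $\partial^{\mathbf k}g$ within distance $\delta$ of $u_j$, up to an error $C\Lambda R\delta^{m-|\mathbf k|}$. It therefore leaves at most $C$ possibilities at $u_{j+1}$. In total there are at most $\exp\{C(\Lambda^L/\delta)^D\}$ records, and functions with the same record differ on $U$ by at most $C_1\Lambda R\delta^m$, with $C_1\ge1$. The same bounds hold for vector-valued $g$ on all of $U_l(f)$.

We now partition the models one layer at a time. Suppose that two models in the same cell have level-$(l-1)$ embeddings within $e_{l-1}$, at every node of every admissible network. Initially there is one cell and $e_0=0$. Choose a representative $f_0$ of each cell, and subdivide the cell by the record of $f^{(l)}$ on $U_l(f_0)$. Comparing the inputs of two models in a new cell with the input of $f_0$ shows that we may take

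$$
e_l=2\Lambda e_{l-1}+C_1\Lambda R\delta^m.
$$

Choose $\delta$ so that $L(2\Lambda)^LC_1\Lambda R\delta^m=\epsilon$. Then $e_L\le\epsilon$, and the logarithm of the number of cells is at most $C(\Lambda^L/\delta)^D\le C\Lambda^a(R/\epsilon)^{D/m}$. ∎

**Lemma 12.** *Let $\sigma$ satisfy Condition 2, and fix integers $\nu\ge\beta\ge1$. Let $f$ be a possibly vector-valued function on $[-1,1]^p$ with $\|f\|_{(\beta)}\le\eta$. For each integer $K\ge1$, there is a network $g(u)=\mathbf B\sigma(\mathbf Cu+\mathbf b)$ with $(2K)^p$ neurons such that*

$$
\|g-f\|_{(0)}\le CK^{-\beta},\qquad\|g\|_{(\beta)}\le C,\qquad\|g\|_{(\nu)}\le CK^{\nu-\beta}.
$$

*Proof.* We follow Mhaskar (1996), keeping track of derivatives. The neurons will not depend on $f$, so we may take $f$ scalar.

Extend $f$ to $\mathbb R^p$ with $W^{\beta,\infty}$ norm at most $C$ (Stein, 1970, Chapter VI). Put $F(t)=f(2\cos t_1,\dots,2\cos t_p)$. Let $F_K$ be its de la Vallée Poussin mean in every coordinate, which has degree less than $2K$ in each. This operator commutes with differentiation and has supremum norm at most $3^p$. Together with the inequalities of Jackson and Bernstein (DeVore and Lorentz, 1993), this gives

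$$
\|F_K-F\|_{(0)}\le CK^{-\beta},\qquad\|F_K\|_{(\beta)}\le C,\qquad\|F_K\|_{(\nu)}\le CK^{\nu-\beta}.
$$

Since $F_K$ is even in each coordinate, it equals $Q(2\cos t_1,\dots,2\cos t_p)$ for a polynomial $Q$ of degree less than $2K$ in each variable. The function $\arccos(u/2)$ is smooth on $[-1,1]$, so $Q$ satisfies the three required bounds.

A smooth non-polynomial function has a point $b$ with $\sigma^{(j)}(b)\ne0$ for all $j\ge0$ (see Pinkus, 1999, proof of Proposition 3.4). By the integral formula for finite differences, as $\tau\to0$,

$$
\tau^{-|\mathbf k|}\sum_{\mathbf 0\le\mathbf j\le\mathbf k}(-1)^{|\mathbf k-\mathbf j|}\binom{\mathbf k}{\mathbf j}\sigma(\tau\,\mathbf j\cdot u+b)\longrightarrow\sigma^{(|\mathbf k|)}(b)\,u^{\mathbf k}
$$

in $\|\cdot\|_{(\nu)}$. Hence the neurons indexed by $\mathbf j\in\{0,\dots,2K-1\}^p$ approximate $Q$ to within $K^{-\beta}$ in this norm when $\tau$ is small. One $\tau$ serves all components. ∎

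**Lemma 13.** *Under Condition 4, let $|\phi|\le b$ and $x>0$. With probability at least $1-2e^{-x}$,*

$$
|(\mathbb P_n-\bar P)\phi|\le\min\Big\{\sqrt{\frac{2xJ\,\bar P\phi^2}{n}}+\frac{bxJ}n,\ \ 3b\sqrt{\frac{xJ}n}\Big\}.
$$

*Proof.* This is the argument of Janson (2004). Let $S_j$ be the centered sum of $\phi(w_i)$ over the $j$th set of the partition, allowing empty sets. For $|t|<1/b$, Hölder's inequality and Bernstein's moment bound give

$$
\log\mathbb E\exp\Big(\frac tJ\sum_jS_j\Big)\le\frac1J\sum_j\log\mathbb Ee^{tS_j}\le\frac{(n/J)\,t^2\,\bar P\phi^2}{2(1-b|t|)}.
$$

Chernoff's bound yields the first expression. The second follows from it if $xJ/n\le1$, and is trivial otherwise. ∎

## B Proof of Theorem 2

The proof has four steps. Throughout, $N=n/J$.

### B.1 Step 1: main decomposition

Write $\ell_\theta=\ell(y,z_\theta)-\ell(y,z_*)$ and $\hat\Lambda=\Lambda(\hat\theta)$. For any $\theta_0\in\Theta$, Condition 3 and (2.4) give

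$$
c_1\|\hat z-z_*\|^2+\kappa\lambda\hat\Lambda^{a+1}\le T_1+T_2, \tag{B.1}
$$

where

$$
T_1=(\mathbb P_n-\bar P)(\ell_{\theta_0}-\ell_{\hat\theta}),\qquad T_2=c_2\|z_{\theta_0}-z_*\|^2+\kappa\lambda\Lambda(\theta_0)^{a+1}+1/N.
$$

### B.2 Step 2: bound the estimation error

Let $\psi(w,\cdot)$ be Lipschitz on $[-\bar z,\bar z]$, uniformly in $w$. Put $\phi_z(w)=\psi(w,z(\xi))-\psi(w,z_*(\xi))$. We claim that for fixed $\tau>0$, with probability at least $1-e^{-\rho}$,

$$
|(\mathbb P_n-\bar P)\phi_{z_\theta}|\le\tau\|z_\theta-z_*\|^2+C\big(\lambda\Lambda(\theta)^a+\rho/N\big)\quad\text{for all }\theta\in\Theta. \tag{B.2}
$$

The only property of $z_*$ that we use is $|z_*|\le\bar z$.

Fix an integer $\Lambda\ge1$, and put $Z=\{z_\theta:\Lambda(\theta)\le\Lambda\}$ and $\epsilon=K^{-\beta}$. Apply Lemma 11 with $m=\nu$ and $R=K^{\nu-\beta}$. For each $j\ge0$, it gives a $2^{-j}\epsilon$-net $Z_j\subseteq Z$ in $\|\cdot\|_\infty$ with

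$$
\log|Z_j|\le E\,2^{jD/\nu},\qquad E=C\Lambda^aK^D.
$$

Set $\Delta=(E+\rho)/N$ and $x_j=2E\,2^{jD/\nu}+\rho+\Lambda+j+2$. Then

$$
\epsilon^2\le\Delta\le C(\lambda\Lambda^a+\rho/N),\qquad x_j/N\le C2^{jD/\nu}\Delta.
$$

For $z\in Z$, let $z_j$ be a nearest point in $Z_j$. We have the uniformly convergent expansion

$$
\phi_z=\phi_{z_0}+\sum_{j\ge1}(\phi_{z_j}-\phi_{z_{j-1}}).
$$

The $j$th increment is bounded by $C2^{-j}\epsilon$ and ranges over at most $\exp(2E\,2^{jD/\nu})$ functions. Apply the first bound of Lemma 13 to every possible initial term, with $x=x_0$. Apply the second bound to every possible $j$th increment, with $x=x_j$. The total failure probability, over all $j$ and all integers $\Lambda$, is at most $\sum_{\Lambda\ge1}\sum_{j\ge0}2e^{-\rho-\Lambda-j-2}\le e^{-\rho}$. Outside the failure event,

$$
|(\mathbb P_n-\bar P)\phi_z|\le C(\|z-z_*\|+\epsilon)\sqrt\Delta+C\Delta+C\epsilon\sqrt\Delta\sum_{j\ge1}2^{-j(1-D/(2\nu))}.
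$$

The series converges because $2\nu>D$. The right side is thus at most $\tau\|z-z_*\|^2+C\Delta$. Taking $\Lambda=\lceil\Lambda(\theta)\rceil$ proves (B.2).

### B.3 Step 3: bound the approximation error

Apply Lemma 12 to each $f_*^{(l)}$, and let $\delta=CK^{-\beta}$ bound the errors. Multiply the approximant by $1/(1+\delta)$ if $l<L$, and by $M/(M+\delta)$ if $l=L$. The resulting layers have the required ranges, their errors are at most $2\delta$, and their norms have not increased. Give any unused neurons zero output weight. This defines $\theta_0\in\Theta$ with $\Lambda(\theta_0)\le C$.

The layers of $f_*$ are $\eta$-Lipschitz and averaging is 1-Lipschitz. The largest embedding error at level $l$ therefore satisfies $e_l\le\eta e_{l-1}+2\delta$, with $e_0=0$. It follows that

$$
\|z_{\theta_0}-z_*\|_\infty^2\le C\lambda,\qquad T_2\le C\lambda. \tag{B.3}
$$

### B.4 Step 4: combine the bounds

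Apply (B.2) with $\psi=\ell$ and $\tau=c_1/2$, at both $\hat\theta$ and $\theta_0$. With (B.1) and (B.3), this gives

$$
\frac{c_1}2\|\hat z-z_*\|^2+\kappa\lambda\hat\Lambda^{a+1}\le C_2\lambda\hat\Lambda^a+C(\lambda+\rho/N), \tag{B.4}
$$

where $C_2$ is the constant in (B.2). Since $C_2t^a\le\kappa t^{a+1}/2+C$ for all $t\ge1$, we obtain, with probability at least $1-e^{-\rho}$,

$$
\|\hat z-z_*\|^2+\lambda\hat\Lambda^{a+1}\le C(\lambda+\rho/N). \tag{B.5}
$$

This proves the population bound. For the empirical bound, apply (B.2) once more with $\psi(w,t)=(t-z_*(\xi))^2$, and use (B.5). ∎

### B.5 Proof of Corollary 3

Apply (B.2) to every specification, adding the logarithm of the length of the list to $\rho$. Take $\theta_0$ in a specification that satisfies Condition 1. Then (B.4) holds, with $\lambda$ and $a$ belonging to the selected specification in the two terms containing $\hat\Lambda$. The remaining $\lambda$ belongs to the specification of $\theta_0$. If $\kappa\ge2C_2$, half the penalty absorbs the first term on the right. The rest of Step 4 is unchanged. ∎

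## C Proof of Theorem 4

Here $\lambda=(J_0/n)^{2\beta/(2\beta+D)}$. Under the conditional law given the design, the population norm is $\|\cdot\|_n$. Applying (B.5) conditionally shows that, with probability at least $1-e^{-\rho}$,

$$
\|\hat z-z_*\|_n^2\le C(\lambda+J_0\rho/n),\qquad\hat\Lambda^a\le C\big\{1+\rho(J_0/n)^{\frac D{2\beta+D}}\big\}. \tag{C.1}
$$

We compare the two norms through level sets. Fix an integer $\Lambda\ge1$, and let $\epsilon_j=2\bar z\,2^{-j}$ for $j\ge0$. By Lemma 11 with $m=\beta$ and $R=1$, the class of errors $e=z_\theta-z_*$ with $\Lambda(\theta)\le\Lambda$ has an $\epsilon_j/4$-net of logarithmic size at most $C\Lambda^a2^{jD/\beta}$. Put $x_j=C\Lambda^a2^{jD/\beta}+\rho+\Lambda+j+2$.

For each point $e'$ of this net, apply Lemma 13 to the indicator of $B=\{|e'|>\epsilon_j/2\}$. With probability at least $1-e^{-\rho}$, simultaneously for all $\Lambda$, $j$ and $e'$,

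$$
\bar P(B)\le2\mathbb P_n(B)+4x_jJ/n.
$$

If $\|e-e'\|_\infty\le\epsilon_j/4$, then $\{|e|>\epsilon_j\}\subseteq B\subseteq\{|e|>\epsilon_j/4\}$. Hence

$$
\bar P(|e|>\epsilon_j)\le2\mathbb P_n(|e|>\epsilon_j/4)+\min\{1,4x_jJ/n\}. \tag{C.2}
$$

Since $|e|\le2\bar z$, we have pointwise

$$
e^2\le4\sum_j\epsilon_j^2\,\mathbb I\{|e|>\epsilon_j\},\qquad\sum_j\epsilon_j^2\,\mathbb I\{|e|>\epsilon_j/4\}\le22e^2.
$$

Also $\sum_j4^{-j}\min\{1,2^{jD/\beta}t\}\le C\Phi(t)$, as one sees by splitting the sum at $2^j=t^{-\beta/D}$. Multiplying (C.2) by $\epsilon_j^2$ and summing gives

$$
\|z_\theta-z_*\|^2\le C\big\{\|z_\theta-z_*\|_n^2+\Lambda(\theta)^a\Phi(J/n)+J\rho/n\big\}\quad\text{for all }\theta\in\Theta.
$$

Finally, $\Phi(t)\le Ct^{2\beta/(2\beta+D)}$ and $J_0\le J$. Thus (C.1) implies $\hat\Lambda^a\Phi(J/n)\le C\{\Phi(J/n)+J\rho/n\}$. Taking $\theta=\hat\theta$ completes the proof. ∎

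## D Proof of Theorem 5

By Lemma 9, replacing $c$ by $c\wedge2d_*$ does not change $D$, and it can only reduce the class of laws. We make this replacement, so that $\mathcal T=\mathcal T_c$ has bounded size. Choose $J_*$ so that $J_*\ge2|\mathcal T|$ for every such $c$. Let $\mathcal T^+$ consist of $\mathcal T$ and one isolated vertex, and choose $l$ with $D_l=D$.

The first two steps prove the following statement.

**Lemma 14.** *There is a constant $\alpha\in(0,1/2]$ with the following property. For each integer $K\ge1$, there are covariate assignments on $\mathcal T^+$, indexed by $j\in[K]^D$, that agree at the isolated vertex. For each $\omega\in\{-1,1\}^{[K]^D}$, there is a model $f_\omega$ satisfying Condition 1 whose output under assignment $j$ is $\alpha K^{-\beta}\omega_j$ at the root and zero at every other vertex.*

### D.1 Step 1: a linear network of rank $D$

We first allow every vertex its own linear update maps. By Lemma 8(i), the graph in Definition 1 has $D$ source-to-sink paths that use each vertex of level $t$ at most $d_t$ times. At each level, a path visits one $H$-vertex and then at most one $A$-vertex. Call the last of these its *exit*.

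Fix a level $t$. View each path as an edge joining its $H$-vertex to its $A$-vertex, or to a private dummy vertex if it has no $A$-vertex. By Lemma 8(ii), the paths can be given colors in $[d_t]$ so that paths sharing a vertex at this level have different colors.

Let $\mathbf W_t$ be the matrix of the linear map $(h_v^{(t)})_v\mapsto(h_v^{(t)},\bar h_v^{(t)})_v$. Read colors as coordinates. Each path then selects a column, given by its $H$-vertex and color, and a row, given by its exit and color. Different paths select different rows and different columns, and each selected entry is nonzero. Let $\mathbf W_t'$ be the resulting $D\times D$ submatrix, indexed by the paths.

The bipartite graph of nonzero entries of $\mathbf W_t$ is a forest. Indeed, a row belonging to an $H$-vertex has only one nonzero entry, and a cycle through the other rows would give a closed non-backtracking walk in the tree $\mathcal T$. A forest has at most one perfect matching. The expansion of $\det\mathbf W_t'$ therefore has exactly one nonzero term, and $\mathbf W_t'$ is invertible.

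For $t<l-1$, define $\mathbf F_v^{(t+1)}:\mathbb R^{2d_t}\to\mathbb R^{d_{t+1}}$ as follows. For each path whose level-$t$ exit belongs to $v$, copy the coordinate in its selected row to the coordinate given by its color at level $t+1$. Set all other outputs to zero.

Place a vector $\zeta\in\mathbb R^D$ in the selected columns at level zero, with zeros elsewhere, and use these linear updates. At level $t$, the embeddings equal $\mathbf W'_{t-1}\cdots\mathbf W'_0\zeta$ in the selected columns and vanish elsewhere. Hence $u_o^{(l)}=\mathbf G\zeta$, where $D$ rows of $\mathbf G$ form the invertible matrix $\mathbf W'_{l-1}\cdots\mathbf W'_0$. So $\mathbf G$ has rank $D$.

### D.2 Step 2: common update maps

Give the vertices of $\mathcal T^+$ distinct base covariates in $(-1,1)^d$. We construct the layers $t=1,\dots,l-1$ in turn, keeping the base embeddings distinct. The base inputs $b_v^{(t)}$ to layer $t$ are then distinct as well. Choose distinct points $e_v\in\mathbb R^{d_t}$, and smooth cutoffs $\chi_v$ with disjoint supports and $\chi_v=1$ near $b_v^{(t)}$. Put

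$$
f^{(t)}(u)=\alpha_t\sum_{v\in\mathcal T^+}\chi_v(u)\big\{e_v+\mathbf F_v^{(t)}(u-b_v^{(t)})\big\},
$$

with $\mathbf F_v^{(t)}=0$ at the isolated vertex. For small $\alpha_t>0$, this layer satisfies the range and norm restrictions. The new base embeddings $\alpha_te_v$ are distinct.

Add $\zeta$ to the selected covariates. For $\zeta$ in a small fixed cube $[-\tau,\tau]^D$, each input stays in the region where its own cutoff equals one. By Step 1,

$$
u_o^{(l)}=b_o^{(l)}+\alpha_1\cdots\alpha_{l-1}\mathbf G\zeta.
$$

Let $\mathbf G^+$ be a left inverse of $\alpha_1\cdots\alpha_{l-1}\mathbf G$. After reducing $\tau$, there is a smooth cutoff $\chi$ that equals one at $u_o^{(l)}$ and zero at every other $u_v^{(l)}$, for all such $\zeta$.

Take a smooth $\psi$ supported in $(-1/2,1/2)^D$ with $\psi(0)=1$. Let the first component of $f_\omega^{(l)}$ be

$$
\alpha_lK^{-\beta}\chi(u)\sum_{j\in[K]^D}\omega_j\,\psi\Big(\frac K\tau\,\mathbf G^+(u-b_o^{(l)})-j\Big),
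$$

and let its other components vanish. The summands have disjoint supports, so $\|f_\omega^{(l)}\|_{(\beta)}\le C\alpha_l$, uniformly in $K$ and $\omega$. For $t>l$, put $f^{(t)}(u)=(\alpha_tu_1,0,\dots,0)$.

For small fixed $\alpha_l,\dots,\alpha_L$, Condition 1 holds. The assignments $\zeta=\tau j/K$ prove Lemma 14, with $\alpha=\alpha_l\cdots\alpha_L$. ∎

### D.3 Step 3: the sampling distribution

Take an integer $J'$ with $2|\mathcal T|\le J'\le J$, and a number $q\in(0,1]$. Divide the nodes as evenly as possible into $V=\lceil n/J'\rceil$ independent villages. Their sizes satisfy $|\mathcal T|\le n_v\le J'$. Choose integers $k_v$ with $n_v/(2|\mathcal T|)\le k_v\le n_v/|\mathcal T|$.

Village $v$ is *active* with probability $qn_v/(2k_v|\mathcal T|)\le q$. An active village draws a uniform type $j\in[K]^D$ and contains $k_v$ copies of $\mathcal T$ with assignment $j$. All other nodes are copies of the isolated vertex. Positions are assigned uniformly at random within each village. Every node is thus a copy of any given vertex of $\mathcal T$ with probability $q/(2|\mathcal T|)$.

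Outcomes take the values $\pm1$ with mean $z_{f_\omega}(\xi_i)$ for least squares. They are Bernoulli with these log-odds for the logistic loss. Given the design, they are drawn independently, except that we may let the roots in a village share one draw. The $w_i$ are identically distributed, and Assumption I holds.

Let $\omega$ be uniform and put $\gamma=\alpha K^{-\beta}$. The law of the design does not depend on $\omega$. Let $m_j$ be the number of independent draws at roots of type $j$. Condition on the design and on all signs except $\omega_j$. The two possible laws of the data have Kullback–Leibler divergence at most $Cm_j\gamma^2$. The two-point bound and Pinsker's inequality, as in Assouad's method (Tsybakov, 2009), show that any estimator of $\gamma\omega_j$ has conditional mean squared error at least

$$
\gamma^2\big(1-C\gamma\sqrt{m_j}\big)_+. \tag{D.1}
$$

### D.4 Step 4: choice of parameters

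For the term involving $J_0$, take $J'=J_0\vee2|\mathcal T|$, $q=1$ and $k_v=J_0\wedge\lfloor n_v/|\mathcal T|\rfloor$. Let the roots in each village share one draw. Assumption II holds, since a village has at most $J_0$ roots.

We have $\mathbb Em_j\le V/K^D$. Conditionally on a given node being a root of type $j$, the expectation is at most $1+V/K^D$. Choose $K=\lceil C_3V^{1/(2\beta+D)}\rceil$ with $C_3$ large. By Jensen's inequality, the expectation of (D.1) is at least $\gamma^2/2$ in both cases. A node is a root with probability $1/(2|\mathcal T|)$, so the population and empirical Bayes risks are both at least

$$
\frac{\gamma^2}{4|\mathcal T|}\gtrsim(J_0/n)^{\frac{2\beta}{2\beta+D}}.
$$

For the term involving $J$, take $J'=J$ and $k_v=\lfloor n_v/|\mathcal T|\rfloor$. Draw all outcomes independently given the design, so that Assumption II holds for every $J_0$. If $qV/K^D\le1/2$, then $m_j=0$ with probability at least $1/2$. By (D.1), the population Bayes risk is then at least $q\gamma^2/(4|\mathcal T|)$.

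The choice $q=1$, $K=\lceil(2V)^{1/D}\rceil$ gives order $(J/n)^{2\beta/D}$. The choice $q=1/(2V)$, $K=1$ gives order $J/n$. The largest of the three lower bounds proves the theorem. ∎

## E Proof of Theorem 6

Set $K=\lceil(N\log^2N)^{1/(2\beta+2d_1)}\rceil$ and $r=\lfloor\epsilon K^{d_1}/\log K\rfloor$, for a small constant $\epsilon>0$. Then $r\to\infty$, $K=o(c\wedge J)$ and $r^2/N\asymp K^{-2\beta}$. It suffices to find a law with risk of order at least $K^{-2\beta}$. In both cases below, the sample consists of $N$ independent villages of size $J$, with positions assigned uniformly at random within each.

### E.1 Narrow networks: $r_2\le C_0r$

Fix distinct points $b_0,\dots,b_{d_1}\in[-1,1]^d$. For each $t\in\{0,\dots,d_1\}$, a village has one node with covariate $b_t$ and no neighbors. It also has $d_1K$ nodes *of kind $t$*, with covariate zero and that node as their only neighbor. The remaining nodes, at least $J/2$ of them, are roots with covariate zero. The village draws a uniform type $j\in[K]^{d_1}$. Each root has $j_t$ neighbors of kind $t$ for $t\ge1$, and $d_1K-\sum_tj_t$ of kind zero.

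Choose a fixed smooth $f_*^{(1)}$ that vanishes at $(0,b_0)$ and equals $\alpha$ times the $t$th unit vector at $(0,b_t)$ for $t\ge1$. A root then has $\bar h^{(1)}=\alpha j/(d_1K)$. With a bump $\psi$ as in Section D.2, now on $\mathbb R^{d_1}$, put

$$
f_*^{(2)}(h,\bar h)=\alpha'K^{-\beta}\sum_{j\in[K]^{d_1}}\omega_j\,\psi(d_1K\bar h/\alpha-j).
$$

Let $y_i=z_*(\xi_i)$. For small constants $\alpha,\alpha'>0$, Assumption I holds for every choice of signs $\omega$. The target at a root of type $j$ is $\alpha'K^{-\beta}\omega_j$.

For any network (2.3), the first embedding of a root does not depend on $j$, and the average embedding of its neighbors is affine in $j$. Whatever $r_1$ is, the output at a root therefore has the form

$$
b+\sum_{i=1}^{r_2}\frac{a_i}{1+v_{i0}\prod_{t=1}^{d_1}v_{it}^{\,j_t}},\qquad v_{it}>0.
$$

This change of variables is due to Bartlett and Williamson (1996). Clearing the positive denominators gives a polynomial of degree at most $Cr_2K$ in $(d_1+2)r_2+1$ variables.

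Put $m=K^{d_1}$. By Lemma 8(iii), the networks produce at most $\exp(Cr_2\log K)<e^{m/8}$ sign vectors on the $m$ types, if $\epsilon$ is small. By Hoeffding's inequality, a given sign vector agrees with a uniform $\omega$ in more than $3m/4$ places with probability at most $e^{-m/8}$. So there is an $\omega$ that differs from the sign vector of every network in at least $m/4$ places. For this $\omega$, every network satisfies $\|z-z_*\|^2\ge(\alpha'K^{-\beta})^2/8$.

### E.2 Wide networks: $r_2>C_0r$

Now both widths exceed $r$. Take $z_*=0$ and $m=r^2\le N$. A village draws a uniform type $j=(p,q)\in[r]^2$. One node has first covariate $q/r$, no neighbors and outcome zero. The other $J-1$ nodes are roots. They have first covariate $p/r$ and that node as their only neighbor, and they share one fair random sign as their outcome. All other covariates are zero.

Put $\gamma=\sqrt{m/N}/4$. We first show that the networks can fit any array in $\{0,\gamma\}^m$, an instance of the quadratic capacity of two hidden layers (Huang, 2003). For $t>0$ and $p\in[r]$, let

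$$
v_p(x)=\sigma\Big(t\Big(x_1-\frac{p-1/2}r\Big)\Big)-\sigma\Big(t\Big(x_1-\frac{p+1/2}r\Big)\Big).
$$

These functions use $r+1$ first-layer neurons, are nonnegative, and sum to at most one. For $e\in\{0,1\}^{r\times r}$, consider the network

$$
z=\gamma\sum_{p=1}^r\sigma\Big(t\Big\{v_p(x)+\sum_{q=1}^re_{pq}\bar v_q-\frac74\Big\}\Big),
$$

where $\bar v_q$ is the neighbor average of $v_q$. On any input, at most one $v_p(x)$ exceeds $1/2$. Hence $\|z\|_\infty\le\gamma(1+re^{-t/4})\le\bar z$ for large $N$ and $t$. As $t\to\infty$, the output tends to $\gamma e_{pq}$ at roots of type $(p,q)$, and to zero at the other nodes.

Let $S_j$ be the sum of the signs of the villages of type $j$, and let $\tilde z_j$ be the value of $\tilde z$ at a root of that type. Compare the empirical loss of $\tilde z$ with that of the networks above, taking $e_j=\mathbb I\{S_j>0\}$. After dropping nonnegative quadratic terms and multiplying by $n/(J-1)\le2N$, we get

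$$
\sum_j\tilde z_jS_j\ge\gamma\sum_j(S_j)_+-N\gamma^2/2-2.
$$

Each $S_j$ is symmetric, with $\mathbb ES_j^2=N/m$ and $\mathbb ES_j^4\le4(N/m)^2$. Hölder's inequality gives $\mathbb E(S_j)_+\ge\sqrt{N/m}/4$. By the Cauchy–Schwarz inequality,

$$
\frac m{32}-2\le\mathbb E\sum_j\tilde z_jS_j\le\Big(N\,\mathbb E\sum_j\tilde z_j^2\Big)^{1/2}.
$$

Therefore $\mathbb E\|\tilde z\|^2\ge(2m)^{-1}\mathbb E\sum_j\tilde z_j^2\gtrsim m/N\asymp K^{-2\beta}$. ∎

## F Proof of Corollary 7

The propensity scores and their estimates are bounded away from zero, because their log-odds are bounded. For least squares and logistic regression, differences of losses are affine in the outcome. By unconfoundedness, the factor $I=\mathbb I\{t_i=t\}$ therefore multiplies the conditional excess loss by $p_t(\xi_i)$. So Condition 3 holds for all three regressions, and Theorem 2 and (B.5) apply to them.

The error in the $t$th term of the score is $s_t$ times

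$$
I(y-\mu_t)\Big(\frac1{\hat p_t}-\frac1{p_t}\Big)+\Big(1-\frac I{p_t}\Big)(\hat\mu_t-\mu_t)-I(\hat\mu_t-\mu_t)\Big(\frac1{\hat p_t}-\frac1{p_t}\Big).
$$

After multiplication by $s_t$, each of the first two terms has the form $\phi_{\hat z}$ of Section B.2, with $\bar P\phi_z=0$ for every fixed $z$. By (B.2) and (B.5), their sample means are $O_p(\lambda)$. The sample mean of the third is $O_p(\lambda)$ by the Cauchy–Schwarz inequality and the empirical bound in Theorem 2. This proves the expansion.

The scores are bounded and have mean $\pi$, so each centered cluster sum is at most $CJ$ in absolute value. Since $J/n\le\lambda=o(\sqrt{\Sigma_n/n})$, we have $J=o(\sqrt{n\Sigma_n})$. Lindeberg's theorem applies to the cluster sums, and the remainder $O_p(\lambda)$ is negligible. ∎

## References

Avestimehr, A. S., S. N. Diggavi and D. N. C. Tse (2011). Wireless network information flow: A deterministic approach. *IEEE Transactions on Information Theory* 57.

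Bartlett, P. L. and R. C. Williamson (1996). The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation* 8.

Chen, J., C. Donnat, O. Klopp and J. Schmidt-Hieber (2026). Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115.

DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation*. Springer.

Farrell, M. H., T. Liang and S. Misra (2021). Deep neural networks for estimation and inference. *Econometrica* 89.

Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Horowitz, J. L. and E. Mammen (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Annals of Statistics* 35.

Huang, G.-B. (2003). Learning capability and storage capacity of two-hidden-layer feedforward networks. *IEEE Transactions on Neural Networks* 14.

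Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24.

Kolmogorov, A. N. and V. M. Tikhomirov (1961). ε-entropy and ε-capacity of sets in functional spaces. *American Mathematical Society Translations, Series 2*, 17.

Leung, M. P. and P. Loupos (2022). Graph neural networks for causal inference under network confounding. arXiv:2211.07823.

Loukas, A. (2020). How hard is to distinguish graphs with graph neural networks? arXiv:2005.06649.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* 8.

Nagler, T. and S. Langer (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica* 8.

Razin, N., T. Verbin and N. Cohen (2023). On the ability of graph neural networks to model interactions between vertices. arXiv:2211.16494.

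Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, Y., C. Gu and T. Otsu (2024). Graph neural networks: Theory for estimation with application on network heterogeneity. arXiv:2401.16275.

Wu, P. and Z. Xiao (2026). Causal mediation analysis for network data with graph neural network. arXiv:2608.13274.
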